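# Teaching a Forgetful Learner Within Any Factor of the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

How close to the best teaching policy can an efficient teacher get when the learner forgets? Hunziker et al. bounded the approximation ratio of a greedy teacher by a data-dependent factor and instantiated the bound for the half-life regression (HLR) memory model. We show that for HLR learners the greedy ratio can be $O(1/T)$ over a horizon of $T$ steps, and we give a polynomial-time teacher with ratio $1-\epsilon$ for every fixed $\epsilon>0$. For learners whose memory is never harmed by a review, we need only one concept whose first half-life is at least a constant. We also allow concepts for which a failure shortens the half-life, as in the Leitner system, provided that their first half-life and their gain from a success are bounded below. Finally, we prove that the problem is strongly NP-hard for independent concepts. In particular, the running time cannot be made polynomial in $1/\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

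## 1 Introduction

A student with a deck of flashcards must divide a limited number of reviews between new cards and fading ones. Hunziker et al. [6] cast this as adaptive sequence optimization. A teacher shows one of $n$ concepts in each of $T$ steps and maximizes the learner's average recall probability $F$. Their main theorem and its corollary compare the greedy policy $\pi^{\rm g}$ with the optimum $F^*$:
$$F(\pi^{\rm g})\ge \frac{1-e^{-\gamma\omega}}{\omega}\,F^*.$$
Here $\gamma$ and $\omega$ measure diminishing returns on the given instance. Reviews can have increasing returns, however, because a card may be worth little until it has been shown several times. On such instances this factor vanishes.

We ask: *can the data-dependent factor be replaced by a constant arbitrarily close to one?* We show that it can for a broad class of independent HLR learners, including every parameter setting used in [6]. A relative guarantee matters here. When the deck is much larger than what the learner can retain, $F^*$ is near zero, and an additive error of $\epsilon$ says nothing.

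### 1.1 Overview of our approach

The quantity $nF^*$ is the average number of concepts that an optimal teacher keeps in memory. When it is large, we round a linear program that schedules each concept separately. The rounding moves each review in the direction that preserves the half-life, so errors do not accumulate. When $nF^*$ is bounded, we prove that a near-optimal teacher needs records for only a constant number of cards at a time. Dynamic programming then finds such a teacher.

§2 gives the model and the hardness result, and §3 gives the algorithm and its guarantees. All proofs are in the appendix.

## 2 The Teaching Model

We use the model of [6] with independent HLR concepts.

### 2.1 Problem setup

In each step $t=1,\dots,T$, the teacher *reviews* one concept and observes whether the learner recalls it (a *success*) or not (a *failure*). A policy may use all earlier responses and private randomness. To *cram* a concept is to review it in consecutive steps. Running times are measured in $n$, $T$ and the bit length of the parameters. We write $\log$ for $\log_2$.

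### 2.2 Learner's memory model

Each concept has its own rational parameters $(a,b,c)$ [12]. After $n_+$ successes and $n_-$ failures, its *level* is $x=an_++bn_-+c$ and its half-life is $2^x$. At a *gap* of $d$ steps after its last review, it is recalled with probability
$$q(x)^d,\qquad\text{where } q(x)=2^{-2^{-x}}.$$
As in the HLR analysis of [6], an unseen concept has recall probability zero. The first review therefore leads to level $x^0=b+c$. We call $2^{x^0}$ the *first half-life*.

### 2.3 The teaching objective

Let $g_i(t)$ be the recall probability of concept $i$ at time $t$, given the first $t-1$ steps. The objective is
$$F(\pi)=\frac1{nT}\,\mathbb E\sum_{i=1}^n\sum_{t=2}^{T+1}g_i(t),\qquad F^*=\max_\pi F(\pi).$$
The hardness proof in [6] uses interacting concepts, and its authors note that it does not cover independent ones. We settle that case.

**Theorem 1.** *Computing $F^*$ to within $1/(4nT)$ is NP-hard, even when $T$ is given in unary and every concept has $a=b=0$ and half-life at least $1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no teacher achieves $(1-\epsilon)F^*$ on these instances in time polynomial in the input size and $1/\epsilon$.*

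## 3 Teaching Algorithm and Analysis

Our teacher uses two subroutines. The *relaxation* is a linear program that allows one review per step in expectation. The *$K$-card problem* is a dynamic program that holds records for at most $K$ concepts. The constants below, including $K$ and $\Lambda$, depend only on the accuracy $\epsilon$ and on the parameter $\alpha$ of Definition 1.

> **Algorithm 1: Near-optimal teaching**
> 1. If $n$ or $T$ is below a constant, solve the problem exactly and stop.
> 2. If at least $T^{0.9}$ concepts have $b<0$, round the relaxation (Lemma 7) and stop.
> 3. Otherwise, briefly cram each concept with $b<0$ and set it aside (Lemma 10).
> 4. Solve the relaxation for the remaining concepts and time. If its total recall per step is at least $\Lambda$, round it. Otherwise follow an optimal $K$-card policy (Lemma 9).
>
> Any idle steps are filled with one randomly chosen concept (§A.2.1).

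### 3.1 Theoretical guarantees

**Definition 1** (Admissible learner). Let $\alpha\in(0,1]$. A concept is *monotone* if $a,b\ge0$. It is *$\alpha$-recoverable* if $b<0$, $a\ge\alpha$, and its first half-life is at least $\alpha$. A learner is *$\alpha$-admissible* if every concept is of one of these two kinds, and *monotone* if every concept is monotone.

The parameters of monotone concepts may have any magnitude, and so may the penalty $b$ of a recoverable concept. Our main result is the following.

**Theorem 2.** *Fix $\alpha,\epsilon\in(0,1]$. On every $\alpha$-admissible learner, Algorithm 1 runs in polynomial time, and its policy $\pi$ satisfies*
$$F(\pi)\ge F^*-\epsilon\max\{F^*,1/n\}.$$

The term $1/n$ disappears as soon as a single concept is not forgotten almost instantly.

**Corollary 3.** *Fix $\alpha,\epsilon\in(0,1]$. If the learner is $\alpha$-admissible and some concept has first half-life at least $\alpha$, then a polynomial-time policy achieves $F(\pi)\ge(1-\epsilon)F^*$.*

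The experimental settings $(10,5,0)$, $(3,1.5,0)$ and $(6,2,0)$ of [6] qualify with $\alpha=1$. The Leitner rule $(1,-1,0)$ qualifies with $\alpha=1/2$. No sharper analysis of the greedy policy could give a comparable result.

**Theorem 4.** *For every $T$ divisible by $4$, there is a monotone learner satisfying the hypotheses of Corollary 3 with $\alpha=1$ for which $F(\pi^{\rm g})\le(8/T)F^*$.*

### 3.2 Analysis for large decks

The exponent in the running time of Algorithm 1 depends on $\epsilon$. The rounding subroutine alone runs in a fixed polynomial time, and it also applies outside the admissible class.

**Theorem 5.** *There are an absolute constant $C$ and a polynomial-time policy $\pi$ such that:*

1. *for every HLR learner, with parameters of any sign, $F(\pi)\ge F^*-CT^{6/7}/n$;*
2. *for every monotone learner, $F(\pi)\ge F^*-C(1+nF^*)^{6/7}/n$.*

## 4 Related Work

**Sequence optimization.** The closest work is [6], whose bound extends the string-submodular analysis of Zhang et al. [16]. Van Over et al. [14] later gave computable greedy bounds under a subadditivity assumption. These results apply to more general objectives than ours. On our class, Theorem 4 limits any worst-case ratio for the greedy policy to $O(1/T)$.

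**Optimal scheduling with spaced repetition models.** Reddy et al. [11] optimize a queueing approximation of the Leitner system. Tabibian et al. [13] control review intensities in continuous time. Neither gives an approximation ratio for the problem above.

**Restless and recharging bandits.** The relaxation is Whittle's [15]. Its rounding is well understood when a constant fraction of the arms is played in each step [2, 5]. Guha et al. [3] obtain constant factors for a class of average-reward problems. The case $a=b=0$ is a finite-horizon form of recharging bandits, whose long-run version has an approximation scheme due to Kleinberg and Immorlica [8]. Combining exhaustive optimization over a few items with randomized rounding goes back at least to [7, 8], and smoothing congestion by random delays goes back to [10]. The added difficulty here is that moving a review changes its outcome, and hence all later half-lives.

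**Periodic scheduling.** Theorem 1 rests on the strong NP-completeness of dense pinwheel packing, proved by Kobayashi, Lin and Swernofsky [9]. The idea of tuning costs so that prescribed periods become optimal is from Bar-Noy et al. [1].

## 5 Conclusions

For admissible HLR learners with one first half-life bounded below, the data-dependent factor of [6] can be replaced by $1-\epsilon$, while exact optimization is strongly NP-hard. Our constants are large, and we make no claim of practical efficiency. Interacting concepts, a relative guarantee for unrestricted negative parameters, and the removal of the term $1/n$ from Theorem 2 remain open.

## References

[1] A. Bar-Noy, R. Bhatia, J. Naor, B. Schieber. Minimizing service and operation costs of periodic scheduling. *Math. Oper. Res.*, 2002.

[2] N. Gast, B. Gaujal, C. Yan. LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.

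[3] S. Guha, K. Munagala, P. Shi. Approximation algorithms for restless bandit problems. *J. ACM*, 2010.

[4] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, D. Varvel. The pinwheel: a real-time scheduling problem. *HICSS*, 1989.

[5] W. Hu, P. Frazier. An asymptotically optimal index policy for finite-horizon restless bandits. arXiv:1707.00205.

[6] A. Hunziker, Y. Chen, O. Mac Aodha, M. Gomez Rodriguez, A. Krause, P. Perona, Y. Yue, A. Singla. Teaching multiple concepts to a forgetful learner. *NeurIPS*, 2019. arXiv:1805.08322.

[7] C. Kenyon, N. Schabanel, N. Young. Polynomial-time approximation scheme for data broadcast. *STOC*, 2000.

[8] R. Kleinberg, N. Immorlica. Recharging bandits. *FOCS*, 2018.

[9] Y. Kobayashi, B. Lin, J. Swernofsky. Dense pinwheel packing is strongly NP-complete. arXiv:2609.20075.

[10] F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.

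[11] S. Reddy, I. Labutov, S. Banerjee, T. Joachims. Unbounded human learning: optimal scheduling for spaced repetition. *KDD*, 2016.

[12] B. Settles, B. Meeder. A trainable spaced repetition model for language learning. *ACL*, 2016.

[13] B. Tabibian, U. Upadhyay, A. De, A. Zarezade, B. Schölkopf, M. Gomez-Rodriguez. Enhancing human learning via spaced repetition optimization. *PNAS*, 2019.

[14] B. Van Over, B. Li, E. Chong, A. Pezeshki. A performance bound for the greedy algorithm in a generalized class of string optimization problems. arXiv:2409.05020.

[15] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.

[16] Z. Zhang, E. Chong, A. Pezeshki, W. Moran. String submodular functions with curvature constraints. *IEEE Trans. Autom. Control*, 2016.

## A Proofs

The *value* of a policy is $V=nTF$. The *span* of a review is the time until the next review of the same concept, or until time $T+1$ if there is none. A review that leaves level $x$ and has span $d$ contributes
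$$r(x,d)=\sum_{u=1}^d q(x)^u .$$

### A.1 Proof of Theorem 1

We use the following result of [9]. Given positive integers $d_1,\dots,d_n$ in unary with $\sum_i1/d_i=1$, it is NP-complete to decide whether there are pairwise disjoint residue classes with moduli $d_1,\dots,d_n$. This is the standard equivalent form of pinwheel packing at density one [4, 9]. Let $D=\max_i d_i\ge n$, $H=D^2+1$ and $T=2400HD^4$.

**The concepts.** Take $a=b=0$ and write $q(c)=e^{-\rho}$. A span $d$ then earns $R(d)=(1-e^{-\rho d})/(e^\rho-1)$, which is concave in real $d$. The tangent to $R$ at $d_i$ has intercept
$$\frac{1-(1+\rho d_i)e^{-\rho d_i}}{e^\rho-1}\le\frac{\rho d_i^2}{2}.$$
The intercept is at most $1/20$ at $\rho=1/(10d_i^2)$, and at least $(1-2/e)/(e-1)>0.15$ at $\rho=1/d_i$. Choose $\rho_i$ between these values so that the tangent is $1/10+s_id$, where $s_i>0$. The half-life $(\ln2)/\rho_i$ exceeds $1/2$.

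On $[0,d_i+1]$ we have $-R''\ge\rho_ie^{-2}/2$. By concavity, every integer span $d\ne d_i$ earns at least $1/(300D^2)$ less than the tangent value. Call a review with such a span *bad*. The spans of each concept sum to at most $T$, so every schedule satisfies
$$V\le B-\frac{\#\text{bad}}{300D^2},\qquad B=T\Big(\frac1{10}+\sum_i s_i\Big).$$

**Yes-instances.** The disjoint classes cover the integers and so define a schedule. Concept $i$ has at least $T/d_i-2$ spans of length $d_i$, each earning $1/10+s_id_i\le d_i$. Hence $V\ge B-2D^2$.

**No-instances.** Suppose a window of $2H$ steps contains no bad review. Every concept shown in it then recurs with its exact period until the window ends. If concept $j$ were absent from the first $H$ steps, we would have
$$H\le\sum_{i\ne j}(H/d_i+1)\le H-H/D+n<H.$$
So in the last $H$ steps, every concept occupies exactly one residue class. Two intersecting classes meet in every $D^2$ consecutive integers. These classes are therefore disjoint, a contradiction. Thus there are at least $1200D^4$ bad reviews, and $V\le B-4D^2$.

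Bisection finds rational $c_i$ whose intercepts are within $1/(4T)$ of $1/10$. This changes each bound by at most $1/4$, so the two cases still differ in value by more than $1$. This proves the first claim. For the second, take $\epsilon=1/(4nT)$ and estimate the value of the resulting policy by simulation. ∎

### A.2 Proof of Theorem 2 and Corollary 3

#### A.2.1 Notation and couplings

We treat recall probabilities as exact. Computing them to within $(nT)^{-10}$ takes polynomial time and changes the law of a run by $O((nT)^{-8})$ in total variation, which our error terms absorb.

**Idling.** From now on policies may idle, and $V^*\ge nTF^*$ denotes the optimum with idling. To remove idling, choose one concept uniformly at random, simulate its responses privately, and show it in every idle step. The other concepts are unaffected. A policy of value $V$ thus loses at most $V/n\le T$.

**The relaxation.** The state of a concept consists of its two counts and its last review time. Introduce a variable for the probability of each combination of concept, time, state and action. Impose the flow equations of each concept, require at most one expected review per step, and maximize the expected total reward.

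This linear program has polynomial size. Every policy induces a feasible solution, so the optimum $U$ is at least $V^*$. Conversely, each feasible solution is realized by independent single-concept policies $\pi_i$. Its expected total recall at any time is at most $T$, since at most $T$ concepts are seen in expectation.

**Tied reviews.** Our teachers run a simulation alongside the actual learner. Each simulated review has its own uniform variable $\zeta\in[0,1]$, and it succeeds when $\zeta$ is at most its recall probability. An actual review is *tied* to it if both use the same $\zeta$. The teacher implements this by drawing $\zeta$ conditionally on the observed response. Each $\zeta$ is uniform given the past, so the simulation has its intended law.

**Lemma 6.** *Consider tied reviews with simulated level and gap $x,d$ and actual level and gap $x',d'$.*

1. *If $a\ge b$ and $d'\le d$, the relation $x'\ge x$ is preserved.*
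2. *If $a<b$ and $d'\ge d$, the relation $x'>x-(b-a)$ is preserved. If the levels start equal and all later reviews are of this form, then $x'\ge x$ throughout.*

*Proof.* In (1), a simulated success forces an actual success. In (2), $x'-x$ changes by $0$ or $\pm(b-a)$. When $x'\le x$, an actual success forces a simulated success, so the difference cannot decrease. If the levels start equal, the difference is always a multiple of $b-a$. ∎

For a concept with $a\ge b\ge0$, two operations preserve $x'\ge x$ even when the actual gap is too long.

- **Priming.** Insert an extra review just before the tied one. The level does not fall, and $d'$ becomes $1$.
- **Insuring.** Suppose the next simulated gap is known to be at least $d_0\ge1$. Draw its $\zeta$ now. If $\zeta\le q(x)^{d_0}$, cram until a success occurs, which takes at most $1+1/q(x)\le2/q(x)$ steps in expectation. The actual counterpart of that review is later performed untied.

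Insuring works because either the actual level has already gained $a$, or the simulated review will fail and gain only $b$. We never insure a concept that is unseen or already insured.

**Matching rewards.** We match the simulated reward $u$ steps after a review with the actual reward $u$ steps after its counterpart. This is possible if $u$ is at most the time until the next counterpart and the actual time is at most $T+1$. Extra reviews of monotone concepts only increase the matched reward. For the analysis, runs continue past step $T$.

#### A.2.2 Rounding the relaxation

**Lemma 7.** *Let $N\in[1,T]$ bound the expected total recall at every time in an optimal solution of the relaxation. Suppose the learner is monotone, or $N=T$. Then a polynomial-time policy has value at least $U-O(TN^{6/7})$, with an absolute implied constant.*

*Proof.* Put $k=\lfloor N^{1/7}\rfloor$, $W=k^4$ and $J=\lceil kT/N\rceil$. Since $U\le NT$, we may assume $k\ge9$.

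**Plans.** Keep each concept independently with probability $1-8/k$, and simulate its policy $\pi_i$. Each review time can be sampled as soon as the previous response is known. We execute only the first $J$ reviews, whose simulated times we denote by $t_1<t_2<\cdots$.

Set $\phi_1=\lceil t_1/W\rceil$ and $\phi_{j+1}=\phi_j+\Delta$, where, for $d=t_{j+1}-t_j$,
$$\Delta=\begin{cases}\lceil d/W\rceil+1,& a<b,\\ \lfloor d/W\rfloor-1,& a\ge b,\ d\ge2W,\\ 0,& a\ge b,\ d<2W.\end{cases}$$
Reviews of one concept with equal $\phi$ form a *burst*. There is one exception to the third rule: if the burst already has $k$ reviews, we take $\Delta=1$ and plan to prime the next burst. In all cases $|W\Delta-d|\le2W$, so
$$|W\phi_j-t_j|\le2WJ.\tag{1}$$

Draw $s_i$ uniformly from $\{1,\dots,kJ\}$ and assign review $j$ to *frame* $\phi_j+s_i$. The resulting plans are independent across concepts. The *load* of a frame counts its assigned reviews and planned primings. The frame *overflows* if its load exceeds $W$.

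**Execution.** Process the frames in order. Within a frame, serve the bursts one after another, cramming each, and pad the frame to $W$ steps if it is shorter. All reviews are tied unless insured. If a frame overflows and the learner is monotone, take two further measures for the concepts with $a\ge b$:

- prime every burst that starts after the $W$-th step of the frame;
- at the end of the frame, insure each such concept that has a review left, with $d_0$ equal to its next simulated gap.

If a frame overflows and the learner is not monotone, give up. For such learners $J=k$, so no priming is ever planned.

**Levels.** If $a<b$, the actual gap exceeds $(\Delta-1)W\ge d$. If $a\ge b$, each review after the first has actual gap $1$, or is insured, or has actual gap less than $(\Delta+1)W\le d$. By Lemma 6, actual levels are at least the simulated ones. In all cases, consecutive counterparts are at least $d-3W$ steps apart.

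**Overflows.** By (1), only reviews from a fixed set of at most $(k+4)JW$ simulated steps can land in a given frame. For a kept concept, each does so with probability at most $1/(kJ)$. Each planned priming follows a burst of $k$ reviews in the preceding frame. The expected load is therefore at most
$$W(1+4/k)(1+1/k)(1-8/k)\le W-3k^3.$$
One concept contributes at most $k+1\le k^3$, so the variance is at most $(k+1)W$. Apply Bernstein's inequality, with deviation $2k^3$, to the load of all concepts but one. It shows that a given frame overflows with probability at most $e^{-k}$, *even conditionally on the entire plan of any one concept*.

The expected total load is at most $2T$. Hence the expected load in overflowing frames is at most $2Te^{-k}$.

A simulated gap $d$ crosses $\Delta\le d$ frame ends. Given the concept's plan, it is therefore insured with probability at most $de^{-k}$. Insurance takes time only if the next simulated review succeeds. Its expected total time is thus at most
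$$e^{-k}\,\mathbb E\sum_{\rm gaps}2d\,q(x)^{d-1}\le 2e^{-k}\,\mathbb E\sum_{\rm gaps}\big(1+r(x,d)\big)\le4NTe^{-k}.$$
Let $I$ be the total time by which frames exceed length $W$. Late priming at most doubles a load, so $\mathbb EI\le8NTe^{-k}$.

Call a run *bad* if we give up or if $I>kJW$. Since $kJW\ge T/N$, this has probability $O(N^2e^{-k})$. The total simulated reward $R$ is a sum of independent terms in $[0,T]$, so $\mathbb ER^2\le2N^2T^2$. By Cauchy–Schwarz, bad runs carry expected reward $O(N^2Te^{-k/2})=O(T)$.

**Losses.** In a good run, (1) shows that each review is at most $3kJW$ steps late. The remaining unmatched reward is bounded in expectation as follows.

| Source | Loss |
|---|---|
| Concepts not kept | $8NT/k$ |
| Concepts with more than $J$ reviews | $(T/J)\,T\le NT/k$ |
| Shortened spans | $3WT$ |
| The last $3kJW$ simulated steps | $3kJWN\le6k^6T$ |

Each entry is $O(TN^{6/7})$. ∎

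#### A.2.3 Training costs

For a monotone concept, define the *cost* $M(x)$ of level $x$ as follows.

- If $a\ge b$, it is the expected number of cramming steps that take the unseen concept to level at least $x$. This may be infinite.
- If $a<b$, it is $\min\{j\ge1:c+jb\ge x\}$.

The unseen state has cost $0$. The function $M$ is nondecreasing, $M(x^0)=1$, and
$$M(x+b)\le M(x)+1,\qquad M(x+a)\le M(x)+1/q(x).\tag{2}$$
For $a\ge b$, these follow by continuing to cram for one more step, or until one more success. For $a<b$ they are immediate.

A review at level $x$ succeeds with probability at most $q(x)$. So *every review raises the cost by a nonnegative amount of conditional mean at most $2$*. If $Z_i$ is the final cost of concept $i$, then every policy and every feasible solution of the relaxation satisfies
$$\sum_i\mathbb EZ_i\le2T.\tag{3}$$

**Lemma 8.** *Let the learner be monotone and let $m>16V^*/T$ be an integer. Call a concept* cheap *if $M(\log m)\le T/(8m)$. There are fewer than $2m$ cheap concepts. Moreover, every feasible solution of the relaxation has expected total recall at most $20m$ at every time.*

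*Proof.* Suppose there are $2m$ cheap concepts. Then $m\le T/8$, and we can choose $m$ of them that all have $a\ge b$ or all have $a<b$.

In the first case, cram each for $\lfloor T/(2m)\rfloor$ steps. In the second, run that many rounds of round robin. Each review then fails with probability at least $1/2$ while the half-life is below $m$. In both cases, a concept needs at most $T/(4m)$ reviews in expectation to reach half-life $m$. By Markov's inequality it gets there with probability at least $1/2$.

Run round robin on these concepts for the remaining time. Each one that reached half-life $m$ has recall at least $1/2$ for at least $T/2-m\ge T/4$ steps. The value is at least $mT/16>V^*$, a contradiction.

For the second claim, there is at most one expected review per step. So concepts with half-life below $m$ contribute at most $\sum_{d\ge1}2^{-d/m}\le2m$. Cheap concepts contribute at most $2m$. By (3), at most $16m$ other concepts reach half-life $m$ in expectation. ∎

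#### A.2.4 Teaching with few records

**Lemma 9.** *Fix an integer $m\ge1$ and $\epsilon>0$. For monotone learners with $V^*<mT/16$, a polynomial-time policy has value at least $V^*-\epsilon T$.*

*Proof.* Choose the following constants in order:

- a small $\eta\in(0,1/2]$;
- an integer $L\ge1$ with $\sum_{u>L}2^{-u/m}\le\eta$;
- a small $\delta$ such that $1/\delta$ is an integer;
- a large integer $K_1$.

Put $K=2m+K_1+L+1$. We may assume that $T$ is large in terms of these constants, since bounded $T$ can be solved exactly.

We will use the inequality
$$r(x-\eta,d)\ge(1-\eta)\,r(x,d)-\eta.\tag{4}$$
To prove it, write $q=q(x)=e^{-\rho}$ and $r=r(x,d)$. Since $2^\eta\le1+\eta$, we have $q(x-\eta)^u\ge q^u(1-\eta\rho u)$. Also
$$\sum_{u\le d}\rho uq^u\le\frac{\rho r}{1-q}\le(1+\rho)r\le r+1.$$

**Step 1: The $K$-card problem.** Call a concept *resettable* if $a\ge b$ or $b\le\eta$. In the $K$-card problem, the teacher may return a resettable concept to the unseen state at any moment. At most $K$ concepts may be in a seen state at once. There are $(nT)^{O(K)}$ states, so dynamic programming finds the optimal value $V_K$ and an optimal policy.

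Simulate this policy, tying each of its reviews to an actual review in the same step. The first simulated review after a reset leads to level $x^0$, and the actual level is always at least $x^0$. At all other reviews the gaps agree. Lemma 6 gives $x'\ge x-\eta$ throughout. By (4), the actual value is at least $(1-\eta)V_K-\eta T$.

It remains to prove $V_K\ge V^*-O(\eta mT)$. We construct a $K$-card policy that simulates an optimal policy $\pi^*$. From here on, "actual" refers to the $K$-card learner.

**Step 2: Two separated thresholds.** Let $\delta_0=\delta$ and $\delta_{j+1}=\delta_j^3$. For every $z\ge0$,
$$\sum_{j\ge0}\min\{z,\delta_jT\}\,\mathbf 1\{z\ge\delta_{j+1}T\}\le3z.$$
Indeed, the terms with $\delta_jT\le z$ sum to at most $2z$, and at most one other term is nonzero. By (3), there is a $j<1/\delta$ such that $\theta'=\delta_jT$ and $\theta=\delta_{j+1}T$ satisfy, under $\pi^*$,
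$$\mathbb E\sum_i\min\{Z_i,\theta'\}\,\mathbf 1\{Z_i\ge\theta\}\le6\delta T.\tag{5}$$

Let $P_z=\#\{i:Z_i\ge z\}$, and let $\xi_t$ be the cost increase in step $t$. Then $P_z\le\sum_t\min\{1,\xi_t/z\}$. Each summand lies in $[0,1]$ and has conditional mean at most $2/z$. Expanding the square gives
$$\mathbb EP_z^2\le 2T/z+(2T/z)^2.\tag{6}$$

**Step 3: Levels of small cost.** Suppose a concept is not cheap and $M(x)\le\delta T$. Then:

- **(a)** $x<\log m$.
- **(b)** Either $q(x)\le\eta$ or $x\le x^0+\eta$.
- **(c)** If the concept is not resettable, then $q(x)\le T^{-2}$.

Fact (a) holds because $\delta<1/(8m)$.

Suppose (b) fails, and put $g=\max\{a,b\}$. Then $\eta/g\le M(x)\le\delta T$ and $\log m-x\le C_1:=\log(m\log(1/\eta))$. By (2), each further increase of the level by $g$ costs at most $1/\eta$. Thus
$$M(\log m)\le\delta T+(1+C_1\delta T/\eta)/\eta\le T/(8m),$$
so the concept is cheap, a contradiction.

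If (c) fails, then $b>\eta$ and $\log m-x\le\log(2m\log T)$. Hence $M(\log m)\le\delta T+O(\log\log T)$, which gives the same contradiction.

We need one more fact, for levels $x\ge x^0$.

- **(d)** If $a\ge b$, $M(x)<\theta$ and $M(x+a)>\theta'$, then
$$q(x)\le2/\theta',\qquad x\le x^0+2\theta b,\qquad q(x)-q(x^0)\le12\theta/\theta'^2.$$

The first bound follows from (2). Suppose the second fails. Under cramming, the $\lfloor2\theta\rfloor$ reviews after the first then all fail with probability at least $1-4\theta/\theta'\ge1/2$, leaving the level below $x$. This gives $M(x)\ge\theta$, a contradiction.

For the third bound, let $w=\lceil\theta'/2\rceil$ and $y=x^0+wb\ge x$. By (2),
$$\theta'<M(y+a)\le1+w+1/q(y),$$
so $q(y)\le3/\theta'$. With $q=e^{-\rho}$ we have $q''=(\ln2)^2q\rho(\rho-1)$, so $q$ is convex wherever $q\le1/e$. Therefore $q(x)-q(x^0)\le(2\theta/w)\,q(y)\le12\theta/\theta'^2$.

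**Step 4: The policy.** Cheap concepts are *tracked* from the start. Every other concept is *light* until a simulated review raises its cost to at least $\theta$. We call that review its *promotion*. Afterwards the concept is either tracked or *abandoned*.

When $\pi^*$ reviews a tracked concept or a resettable light concept, review that concept too. The review is tied unless insured. In all other steps, idle and draw any simulated response privately. Reset a light concept after $L$ simulated steps without a review of it. An abandoned concept is never reviewed again and is reset if possible.

After the first $K_1$ promotions, abandon every newly promoted concept. At each of the first $K_1$ promotions, say from level $x$ to $x_+$, pause the simulation and do the following.

1. Cram the concept until its actual level is at least $x_+$, and then track it. If one of the *accidents* defined below occurs, abandon it instead.
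2. Insure every tracked concept with $a\ge b$, using $d_0=1$.

By Lemma 8, at most $K$ concepts are in a seen state at any time. There are three kinds of promotion.

*Case A: $a<b$.* Here $M(x_+)\le\theta+1\le\theta'$. By (a), each cramming step fails with probability at least $1-2^{-1/m}\ge1/(2m)$. The expected cramming time is therefore at most $2mM(x_+)$.

If the concept is not resettable, declare an accident when any of its simulated reviews so far, or any of the cramming steps, is a success. Without an accident, the two levels end up equal. Over all concepts, there are at most $T$ such simulated reviews. There are also at most $T$ such cramming steps, since a concept needs no more failures than it had simulated reviews. By (c), the expected number of these accidents is at most $2/T$.

*Case B: $a\ge b$ and $M(x_+)\le\theta'$.* The actual concept has just been reviewed and has level at least $x^0$. By Lemma 6(1), the expected cramming time is at most $M(x_+)$.

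*Case C: $a\ge b$ and $M(x_+)>\theta'$.* By (2), the simulated review was a success, so (d) applies. Declare an accident if the tied actual review failed. Otherwise the actual level is at least $x^0+a$, and by (d), $\lceil2\theta\rceil$ further reviews reach $x_+$.

To count these accidents, consider any simulated review of a light concept at a level satisfying the hypotheses of (d).

- If its gap is at least $2$, it succeeds with probability at most $4/\theta'^2$.
- If its gap is $1$, no pause has intervened, so the actual gap is also $1$. An accident then has probability at most $q(x)-q(x^0)$.

The expected number of these accidents is thus at most $12\theta T/\theta'^2\le12\delta$.

In every case the expected cramming time is at most $3m\min\{M(x_+),\theta'\}$. Each insurance takes at most $2$ steps in expectation. By (5), the total pause time $I$ satisfies
$$\mathbb EI\le18m\delta T+2KK_1\le19m\delta T.$$

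**Step 5: Rewards.** For a promotion, we match rewards starting from the end of its cramming.

For tracked concepts, pauses only lengthen the time between counterparts. Insurance protects those with $a\ge b$, and Lemma 6(2) protects those with $a<b$. Non-resettable ones start from equal levels, so they lose nothing. Hence all tracked concepts satisfy $x'\ge x-\eta$.

For a light concept, (b) and (c) leave two possibilities. Either $q(x)\le\eta$, so that $r(x,d)\le2\eta$. Or the concept is resettable and its actual level is at least $x^0\ge x-\eta$. In the latter case, resetting it loses at most $\eta$, by (a) and the choice of $L$.

By (4), each simulated review of a concept that has not been abandoned therefore loses at most $\eta r(x,d)+2\eta$. These losses total at most $\eta V^*+2\eta T$.

Each abandoned concept loses at most $T$. Their expected number is at most $2/T+12\delta+\mathbb EP_\theta^2/K_1$. By (6) and $\theta\ge\delta_{1/\delta}T$, our constants can be chosen to make this at most $\eta$.

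Finally, pauses may push the last $\min\{I,T\}$ simulated steps past the horizon. As in Lemma 8, the simulated total recall never exceeds $Q=4m+P_{T/(8m)}$. By (6), $\mathbb EQ^2\le(21m)^2$. Cauchy–Schwarz bounds the loss by
$$\mathbb E\big[Q\min\{I,T\}\big]\le21m\sqrt{T\,\mathbb EI}\le21m\sqrt{19m\delta}\;T\le\eta T.$$
Thus $V_K\ge V^*-O(\eta mT)$. Taking $\eta$ to be a small multiple of $\epsilon/m$ completes the proof. ∎

#### A.2.5 Concepts that are weakened by failures

Asymptotic notation in this part refers to $T\to\infty$ with $\alpha$ fixed, and is uniform over concepts. Put $\kappa=1/(1-2^{-\alpha})$, $p_\alpha=2^{-\kappa/\alpha}$ and $\ell=\lceil T^{1/20}\rceil$.

**Lemma 10.** *Cram an $\alpha$-recoverable concept for at most $2\ell$ steps, stopping once its level reaches $2\log T$. Let $p$ be the probability that it does. For large $T$ we have $p\ge p_\alpha$, and no policy earns more than $(1+o(1))pT$ in expectation from this concept.*

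*Proof.* Under cramming from level $x$, all further reviews succeed with probability at least
$$\prod_{j\ge0}q(x+j\alpha)=q(x)^\kappa.\tag{7}$$
Since $x^0\ge\log\alpha$, this gives $p\ge p_\alpha$.

Let $X_1,X_2,\dots$ be the levels under endless cramming. Call a level *high* if it is at least $\frac12\log T$, and *low* if $q(x)\le T^{-2}$. From any level that is not low, $O(\log T)$ straight successes reach a high one. We claim that with probability $1-O(1/T)$, one of $X_1,\dots,X_\ell$ is high or low.

Suppose first that $|b|\le(\log T)^{-3}$. The first $\lfloor\log^3T\rfloor$ levels are then at least $\log\alpha-1$. This allows $\Omega(\log^2T)$ successive attempts to reach a high level. By (7), each succeeds with conditional probability at least $p_\alpha^2$.

Now suppose $|b|>(\log T)^{-3}$, and let $x$ be the current level.

- If $q(x)\ge T^{-1/(40\kappa)}$, then by (7) a high level is reached in $O(\log T)$ steps with probability at least $T^{-1/40}$.
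- Otherwise, $\lceil\log^4T\rceil$ straight failures occur with probability at least $1/2$, and they reach a low level.

There is time for $\Omega(T^{1/20}/\log^4T)$ such attempts. The claim follows in both cases.

From a low level, the next $T$ reviews all fail with probability at least $1-1/T$. Let $A$ be the event that one of $X_1,\dots,X_\ell$ is high. By Lemma 6(1), any policy can be coupled so that the level after its $j$-th review is at most $X_j$. Outside $A$ and an event of probability $O(1/T)$, its first $\ell$ reviews earn at most $2\sqrt T$ each, and its later reviews at most $2T^{-2}$ each. Its expected reward is therefore at most $T\Pr(A)+O(T^{0.55})$.

By (7), $p\ge2^{-\kappa/\sqrt T}\Pr(A)$. Together with $p\ge p_\alpha$, this proves the lemma. ∎

#### A.2.6 Proof of Theorem 2

If $n$ or $T$ is bounded, exact dynamic programming takes polynomial time. We may thus assume that $T$ is large and $n\ge1/\epsilon$. Removing idling then costs a factor of at most $1-\epsilon$.

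**Monotone learners.** Compute $U$ and put $m=\lfloor16U/T\rfloor+1$. Suppose $U\ge\Lambda T$. By Lemma 8, we may apply Lemma 7 with $N=\min\{T,20m\}$. This gives value $(1-O(\Lambda^{-1/7}))U$, which is at least $(1-\epsilon)V^*$ for large $\Lambda$. If instead $U<\Lambda T$, then $m\le16\Lambda+1$ and Lemma 9 applies. In both cases the value is at least
$$(1-\epsilon)V^*-\epsilon T.\tag{8}$$

**At least $T^{0.9}$ recoverable concepts.** Cramming $\lceil T^{0.9}\rceil$ of them as in Lemma 10 takes $O(T^{0.95})$ steps. A concept that reaches level $2\log T$ has recall at least $2^{-1/T}$ for the rest of the session. Hence $V^*=\Omega(T^{1.9})$. Lemma 7 with $N=T$ loses only $O(T^{13/7})=o(V^*)$.

**Fewer than $T^{0.9}$ recoverable concepts.** Let $p_i$ be their probabilities from Lemma 10. Let $V_0(T)$ be the optimum for the monotone concepts alone. Concepts are independent, so
$$V^*\le V_0(T)+(1+o(1))\,T\sum_ip_i.$$
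Reserve the first $s=O(T^{0.95})$ steps for cramming the recoverable concepts. They earn at least $(1-o(1))T\sum_ip_i$.

By the recall bound of Lemma 8, shortening the horizon by $s$ steps loses little:
$$V_0(T-s)\ge V_0(T)-20s\big(16V_0(T)/T+1\big)=(1-o(1))V_0(T)-o(T).$$
Apply (8) to the monotone concepts over the remaining $T-s$ steps.

In all cases the value is at least $(1-O(\epsilon))V^*-O(\epsilon)T$. Dividing by $nT$ and rescaling $\epsilon$ proves the theorem. ∎

#### A.2.7 Proof of Corollary 3

Take a concept with first half-life at least $\alpha$, and cram it for the whole session. Its expected recall is at least $p_\alpha$ at every time from $2$ to $T+1$. This is immediate for a monotone concept, and it follows from (7) for a recoverable one. Hence $F^*\ge p_\alpha/n$. Apply Theorem 2 with accuracy $\epsilon p_\alpha$. ∎

### A.3 Proof of Theorem 4

The greedy policy of [6] picks the review that most increases the expected objective, assuming that no later reviews take place. Take one concept with parameters $(0,0,0)$, and $T/4$ concepts with parameters $(A,A,-A-2)$, where $A=\lceil\log T\rceil+2$.

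Reviewing the first concept always adds at least $1/2-1/4=1/4$ to the value. A first review of any other concept adds at most $\sum_{u\ge1}16^{-u}=1/15$. The greedy policy therefore shows only the first concept and has value $T/2$.

Another policy shows each of the other concepts twice during the first $T/2$ steps, and shows the first concept afterwards. Each of those $T/4$ concepts then has half-life at least $T$. The value is at least $(T/4)(T/2)/2=T^2/16$, so the greedy ratio is at most $8/T$. ∎

### A.4 Proof of Theorem 5

For a learner that is not monotone, apply Lemma 7 with $N=T$.

For a monotone learner, let $N\le T$ be the larger of $1$ and the peak expected total recall of the optimal relaxed solution. Removing idling loses at most $T$, so $V^*\le nTF^*+T$. Lemma 8 then gives $N=O(1+nF^*)$. Apply Lemma 7 with this $N$.

In both cases, remove idling at a further loss of at most $T$, and divide by $nT$. ∎
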